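# Pointwise credible sets for arbitrary designs with fractional Brownian and Matérn priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise credible intervals in Gaussian regression on the unit interval, with no condition on the design points. The prior is a multiple of a Matérn process or a fractional Brownian motion of regularity $H\in(0,1)$; in the second case the true function is assumed to vanish at the origin. For Hölder exponents $\alpha$ with $|\alpha-H|<\min(H,1-H)$, the bias of the posterior mean is bounded by a power of the posterior variance, with a constant that is free of the design, the sample size and the scale of the prior. This gives finite-sample bounds on coverage and length. If the design behaves locally like a density $|t-x|^{D-1}$, we also find the smoothness threshold for coverage and the exact limiting coverage above it.

*Keywords:* credible sets, nonparametric regression, irregular design, fractional Brownian motion, Matérn process.

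## 1. Introduction and main results

Suppose that we observe
$$Y_i=f(x_i)+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$
with independent standard normal errors. The design points $x_i\in(0,1]$ are arbitrary and may be repeated. The prior on $f$ is the law of $\sqrt c\,X$, where $c>0$ is deterministic and $X$ is a centred Gaussian process with covariance $k$. Fix $H\in(0,1)$, and put $s=H+\frac12$ and $\gamma=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. We treat two choices of $X$.

- **(F)** Fractional Brownian motion: $k(t,u)=\frac12(|t|^{2H}+|u|^{2H}-|t-u|^{2H})$.
- **(M)** The Matérn process: $k(t,u)=k_0(t-u)$, with $k_0(t)=\gamma\int e^{it\omega}(\kappa^2+\omega^2)^{-s}\,d\omega$ and $\kappa>0$ fixed.

At a point $x\in(0,1]$ the posterior is normal, with mean $\hat f(x)=\sum_i a_iY_i$ and variance $\sigma^2$. Let $Z$ be standard normal and $P(|Z|<\zeta_\eta)=\eta\in(0,1)$. Our object is the coverage $c_\eta^f=P_f(f(x)\in C_\eta)$ of the credible interval
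$$C_\eta=\big(\hat f(x)-\sigma\zeta_\eta,\ \hat f(x)+\sigma\zeta_\eta\big).$$

Intervals of this kind go back to Wahba (1983) and Nychka (1988). Sniekers and van der Vaart (2015a) determined their asymptotic coverage for Brownian motion, the design $x_i=i/(n+\frac12)$ and $c=(n+\frac12)^\beta$ with $|\beta|<1$. They found conservative coverage above the Hölder exponent $(1-\beta)/(2(1+\beta))$, and functions with vanishing coverage below it. Their proof uses formulas specific to that prior and design. Sniekers and van der Vaart (2015b) allow a data-driven scale, for credible balls and for coverage averaged over design points. Yang et al. (2017) obtain pointwise limits for uniform random designs, under conditions on the eigenfunctions of the prior and on the coefficients of $f$ in that basis. Travis and Ray (2023) extend the Brownian result to variational posteriors on the same grid, and record the analogous statement for Matérn priors as a conjecture. We remove the condition on the design, cover every regularity $H\in(0,1)$, and obtain bounds for each sample size.

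Let $[f]_\alpha=\sup_{t\ne u}|f(t)-f(u)|/|t-u|^\alpha$. Under (M), let $\|f\|_\alpha=\|f\|_\infty+[f]_\alpha$. Under (F) the prior fixes the value at the origin, so we require $f(0)=0$ and let $\|f\|_\alpha=[f]_\alpha$. Write $C^\alpha(L)$ for the resulting ball of radius $L$ of functions on $[0,1]$. Call $\alpha$ *admissible* if
$$|\alpha-H|<\min(H,1-H).$$
For Brownian motion this is every $\alpha\in(0,1)$. Denote the bias by $\mu(f)=\sum_i a_if(x_i)-f(x)$, and define
$$h=\Big(\frac{\sigma^2}{c}\Big)^{1/(2H)},\qquad \Lambda=\frac{Lh^\alpha}{\sigma},\qquad \theta=1-\frac{\sum_i a_i^2}{\sigma^2}\in[0,1).$$
These three numbers do not depend on the responses $Y_i$.

**Theorem 1.1.** *Take prior (F) or (M), and let $\alpha$ be admissible. There is a constant $K$, depending only on $H$, $\alpha$ and, under (M), $\kappa$, such that for every $n\ge1$, every design, all $c,L>0$ and every $x\in(0,1]$,*
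$$\frac{\theta\Lambda}{K}\le\sup_{f\in C^\alpha(L)}\frac{|\mu(f)|}{\sigma}\le K\Lambda. \tag{1.2}$$
*Moreover:*

- *If $K\Lambda\le\zeta_\eta$, then $c_\eta^f\ge P(|Z+K\Lambda|<\zeta_\eta)\ge\eta-K^2\Lambda^2/4$ for all $f\in C^\alpha(L)$.*
- *There is an $f\in C^\alpha(L)$ with $c_\eta^f\le P(|Z|>\theta\Lambda/K-\zeta_\eta)$.*
- *Any confidence interval for $f(x)$ that has coverage at least $\eta$ throughout $C^\alpha(L)$ has expected length at least $\eta^2\sigma\min(1,\Lambda/K)$ at $f=0$.*

Suppose first that $c$ is fixed, and consider any sequence of designs for which $\sigma\to0$. Since $\Lambda$ is proportional to $\sigma^{\alpha/H-1}$, the coverage is asymptotically at least $\eta$, uniformly on $C^\alpha(L)$, when $\alpha>H$. When $\alpha<H$, the smallest coverage tends to zero, provided that $\theta$ stays away from zero.

When $\alpha=H$, we have $\Lambda=L/\sqrt c$, whatever the design and the point. With $c=L^2$, the interval $\hat f(x)\pm(\zeta_\eta+K)\sigma$ therefore has coverage at least $\eta$ on $C^H(L)$, and its length is within a constant factor of the best possible. For a given design, near-optimal intervals can also be computed by convex optimization (Donoho, 1994; Armstrong and Kolesár, 2018). Here a single posterior achieves this at every point and for every design.

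Under (F) the constant in the upper bound is explicit, and for Brownian motion it is the optimal constant $2^\alpha$. Under (F) the admissible range also cannot be widened, except possibly by its endpoints (Remark 3.4).

Exact limits require some structure near $x$. Fix $x$, $D>0$ and $\beta>-1$. Let $c=c_n$ with $c_n/n^\beta\to1$, and put $r_n=(nc_n)^{-1/(2H+D)}$. Assume that, for constants $w_+,w_-\ge0$ that are not both zero,
$$\frac{\#\{i:0\le\pm(x_i-x)\le ur_n\}}{nr_n^D}\to\frac{w_\pm u^D}{D}\qquad\text{for all }u>0. \tag{1.3}$$
If $\beta<2H/D$, this holds for equally spaced quantiles of a density that behaves like $w_\pm|t-x|^{D-1}$ on the two sides of $x$. The density may thus vanish, explode or jump at $x$. Estimation rates for such designs were studied by Gaïffas (2005).

**Theorem 1.2.** *Take prior (F) or (M), let $\alpha$ be admissible, and assume (1.3). Put*
$$\xi=\frac{2H-\beta D}{2(1+\beta)},\qquad U\sim\mathcal N\Big(0,\frac{2H}{2H+D}\Big),\qquad p_\eta=P(|U|<\zeta_\eta)>\eta .$$
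*Then $\sigma^2\asymp c_nr_n^{2H}$, and the following hold.*

- *If $\alpha>\xi$, then $c_\eta^f\to p_\eta$ uniformly on $C^\alpha(L)$.*
- *If $\alpha=\xi$, all limit points of $\inf_{f\in C^\alpha(L)}c_\eta^f$ lie between $P(|U+K'L|<\zeta_\eta)$ and $P(|U+L/K'|<\zeta_\eta)$, for a constant $K'$ that does not depend on $L$.*
- *If $\alpha<\xi$, then $\inf_{f\in C^\alpha(L)}c_\eta^f\to0$.*

*Suppose also that $D=1$ and $w_+=w_-$, and let $f_*(t)=|t-x|^\alpha-x^\alpha$. In the second case every $p\in(0,p_\eta]$ is the limiting coverage of a multiple of $f_*$, and in the third case $c_\eta^{f_*}\to0$.*

*For (F) with $H=\frac12$, the convergence $c_\eta^f\to p_\eta$ in the first case holds for every $f$ with $[f]_\alpha<\infty$, also if $f(0)\ne0$.*

For $0<x<1$, the theorem of Sniekers and van der Vaart (2015a) is the case (F), $H=\frac12$, $D=1$, $w_\pm=1$. Case (M) gives the corresponding trichotomy for Matérn priors of regularity below one and admissible $\alpha$.

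The main difficulty is that the priors are not Markov when $H\ne\frac12$, and that for $H>\frac12$ the sum $\sum_i|a_i|$ need not be bounded over designs. Section 2 writes the posterior mean as an average of noiseless interpolants and bounds their error by a contraction argument. Section 3 compares this error with the posterior variance and proves Theorem 1.1. Section 4 proves Theorem 1.2.

In Sections 2 and 3, constants implicit in $\lesssim$ and $\asymp$ depend only on $H$, $\alpha$ and $\kappa$. We write $\hat u(\omega)=\int e^{-it\omega}u(t)\,dt$ and $\|u\|_{(m)}^2=\int(1+\omega^2)^m|\hat u|^2$, also when $u$ is a measure. We fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$.

## 2. The posterior mean and interpolation

Let $\Sigma=(k(x_i,x_j))$ and $k_x=(k(x,x_i))$, so that $a=(\Sigma+c^{-1}I)^{-1}k_x$. The function
$$g(t)=k(x,t)-\sum_i a_ik(x_i,t)=-\mu\big(k(\cdot,t)\big)$$
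satisfies $g(x)=\sigma^2/c=h^{2H}$ and $cg(x_i)=a_i$. Hence, for all $u$ in the reproducing kernel Hilbert space (RKHS) of $k$,
$$\langle g,u\rangle_k+c\sum_i g(x_i)u(x_i)=u(x). \tag{2.1}$$
Taking $u=g$ gives $\|g\|_k^2=-\mu(g)=\theta h^{2H}$. In particular $\theta\ge0$.

For a set $S$ of distinct design points, let $I_Sf$ be the element of the span of $\{k(\cdot,y):y\in S\}$ that agrees with $f$ on $S$, with $I_\emptyset f=0$. Let $V_S=\operatorname{var}(X_x\mid X_y,\ y\in S)$. The next identity is known from determinantal sampling (Mutný et al., 2020; Fanuel et al., 2021).

**Lemma 2.1.** *Draw a set $S$ of indices with probability $c^{|S|}\det\Sigma_S/\det(I+c\Sigma)$, and identify it with its design points, which are almost surely distinct. Then, for every function $f$,*
$$\mu(f)=E\big[I_Sf(x)-f(x)\big],\qquad h^{2H}=EV_S .$$

*Proof.* Let $\vec f=(f(x_i))$. Expanding in the diagonal terms $c^{-1}$ gives
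$$\det\begin{pmatrix}\Sigma+c^{-1}I&\vec f\\ k_x^\top&f(x)\end{pmatrix}=\sum_Sc^{|S|-n}\det\begin{pmatrix}\Sigma_S&\vec f_S\\ k_{x,S}^\top&f(x)\end{pmatrix}.$$
The left side is $-\mu(f)\det(\Sigma+c^{-1}I)$. A determinant on the right vanishes if $S$ contains a repeated point, and otherwise equals $(f(x)-I_Sf(x))\det\Sigma_S$. The same expansion without the last row and column shows that the probabilities sum to one. This proves the first identity. For the second, take $f=k(\cdot,x)$. ∎

Now let $T\subset\mathbb R$ be finite and nonempty, and consider functions
$$v(t)=v_0+\sum_{y\in T}\lambda_y|t-y|^{2H},\qquad \sum_{y\in T}\lambda_y=0. \tag{2.2}$$
Under (F), $I_Sf$ has this form with $T=S\cup\{0\}$, and it agrees with $f$ on $T$ if $f(0)=0$. By translation and addition of a constant, any values on any $T$ can be interpolated by a function (2.2).

Call the components of $\mathbb R\setminus T$ *gaps*. For a bounded gap $J=(y_0,y_1)$, define on all of $\mathbb R$
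$$\rho_J(t)=\frac{|t-y_0|\,|t-y_1|}{y_1-y_0},$$
and let $\ell_J$ be the affine function that agrees with $v$ at $y_0$ and $y_1$. For an unbounded gap with endpoint $y_0$, let $\rho_J(t)=|t-y_0|$ and $\ell_J=v(y_0)$. Put $\rho=\rho_J$ and $\ell=\ell_J$ on each gap $J$, and $\rho=0$ and $\ell=v$ on $T$. Thus $\ell$ is the piecewise linear interpolant, and $\rho\le\operatorname{dist}(\cdot,T)$.

The kernel in the following lemma is the Poisson kernel of $(-\Delta)^s$. It is due to Riesz (1938) for $s<1$; see Abatangelo et al. (2018) for $s>1$, and Gripenberg and Norros (1996) for related prediction formulas. We give a direct proof of the version we need.

**Lemma 2.2.** *For a function (2.2), a gap $J$, $t\in J$ and $0<\delta<1$,*
$$v(t)-\ell_J(t)=\frac{\cos\pi H}{\pi}\int_{J^c}\Big(\frac{\rho_J(t)}{\rho_J(y)}\Big)^{s}\frac{v(y)-\ell_J(y)}{|y-t|}\,dy, \tag{2.3}$$
$$\int_{J^c}\Big(\frac{\rho_J(t)}{\rho_J(y)}\Big)^{\delta}\frac{dy}{|y-t|}=\frac{\pi}{\sin\pi\delta}. \tag{2.4}$$

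*Proof.* Continue the restrictions of $v$ and $\rho_J^{-\delta}$ to $J$ analytically to $\mathbb C\setminus J^c$, and call the continuations $V$ and $Q_\delta$; here $\delta=s$ is also allowed. For $V$ this means replacing $|t-y|^{2H}$ by the principal power $(z-y)^{2H}$ when $y$ lies to the left of $J$, and by $(y-z)^{2H}$ when it lies to the right.

Let $F$ be $Q_\delta$ with $0<\delta<1$, or $(V-\ell_J)Q_s$. At an endpoint $y_j$ of $J$ these functions are $O(|z-y_j|^{-\delta})$ and $O(|z-y_j|^{\min(2H,1)-s})$ respectively, and both exponents exceed $-1$. At infinity both decay like a negative power of $|z|$. For the second function the exponent is $\max(2H,1)-2s$ if $J$ is bounded. It is $\max(2H-1,0)-s$ if $J$ is unbounded, because $\sum\lambda_y=0$. Since $F$ is real on $J$, Cauchy's formula gives
$$F(t)=\frac1\pi\int_{J^c}\frac{\operatorname{Im}F(y+i0)}{y-t}\,dy .$$

To the left of $J$ we have $Q_\delta(y+i0)=e^{-i\pi\delta}\rho_J(y)^{-\delta}$, and $V(y+i0)-v(y)$ is a real multiple of $e^{2\pi iH}-1$. The number $(e^{2\pi iH}-1)e^{-i\pi s}=2\sin\pi H$ is real. So the imaginary parts of the two choices of $F$ are
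$$-\sin(\pi\delta)\,\rho_J(y)^{-\delta}\qquad\text{and}\qquad-\sin(\pi s)\,(v(y)-\ell_J(y))\,\rho_J(y)^{-s}.$$
To the right of $J$ the phases are conjugated, so these expressions change sign, as does $y-t$. Finally, $\sin\pi s=\cos\pi H$. ∎

Dividing (2.3) by $\rho(t)^\alpha$ turns it into a contraction when $\alpha$ is admissible. For $|b-H|<\frac12$, put
$$q_b=\frac{|\cos\pi H|}{\cos\pi(H-b)}.$$
Admissibility of $\alpha$ means exactly that $|\alpha-H|<\frac12$ and $q_\alpha<1$.

**Proposition 2.3.** *Let $\alpha$ be admissible and $\alpha'=\max(\alpha,\frac12)$. If $f:\mathbb R\to\mathbb R$ has $[f]_\alpha\le L$, and the function (2.2) agrees with $f$ on $T$, then for all $t\in\mathbb R$,*
$$|f(t)-v(t)|\le K_0L\rho(t)^\alpha,\qquad K_0=2^\alpha+\frac{q_\alpha+q_{\alpha'}}{1-q_\alpha}.$$

*Proof.* Let $M=\sup_{t\notin T}|v(t)-\ell(t)|/\rho(t)^\alpha$. This is finite, because $v$ is locally Hölder of order $\min(2H,1)>\alpha$ and grows at most like $|t|^{\max(2H-1,0)}$, with exponent less than $\alpha$.

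Fix a gap $J$ and a point $y\in J^c$. Let $y'$ be the endpoint of $J$ nearest to $y$, and let $d=|y-y'|$. Then $\rho(y)\le d\le\rho_J(y)$, so
$$|v(y)-\ell(y)|\le M\rho_J(y)^\alpha .$$
The value $\ell(y)$ is a convex combination of values of $f$ at points of $T$ whose mean distance to $y'$ is at most $d$. By concavity,
$$|\ell(y)-f(y')|\le Ld^\alpha\le L\rho_J(y)^\alpha .$$
If $J$ is unbounded, then $\ell_J(y)=f(y')$. If $J$ is bounded, put $z=d/|J|$, so that $\rho_J(y)/|J|=z(1+z)$. Since $\frac12\le\alpha'\le1$, we have $z\le(z(1+z))^{\alpha'}$, and therefore
$$|\ell_J(y)-f(y')|\le L|J|^{\alpha}z\le L|J|^{\alpha-\alpha'}\rho_J(y)^{\alpha'} .$$

Insert the sum of these three bounds in (2.3). Apply (2.4) with $\delta=s-\alpha$ and $\delta=s-\alpha'$, noting that $\sin\pi(s-b)=\cos\pi(H-b)$. For $t\in J$ this gives
$$|v(t)-\ell(t)|\le q_\alpha(M+L)\rho(t)^\alpha+q_{\alpha'}L|J|^{\alpha-\alpha'}\rho(t)^{\alpha'},$$
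where the last term is absent for unbounded $J$. As $\rho(t)\le|J|$, it follows that $M\le q_\alpha(M+L)+q_{\alpha'}L$. Hence $M\le L(q_\alpha+q_{\alpha'})/(1-q_\alpha)$.

Finally, $\ell(t)$ is a convex combination of values of $f$ at points whose mean distance to $t$ is at most $2\rho(t)$. Thus $|f(t)-\ell(t)|\le L(2\rho(t))^\alpha$. ∎

We apply this to functions on $[0,1]$ by extending them as constants on both sides. The Matérn case follows by perturbation. Put $d_S=\min(\operatorname{dist}(x,S),1)$, with $d_\emptyset=1$.

**Proposition 2.4.** *Under (M), for admissible $\alpha$ and every finite $S\subset[0,1]$,*
$$|f(x)-I_Sf(x)|\lesssim\|f\|_\alpha\,d_S^\alpha .$$

*Proof.* The case $S=\emptyset$ is trivial. The series for the Bessel function $K_H$ shows that
$$R(t):=k_0(t)+\tfrac12|t|^{2H}=A(t)+|t|^{2H+2}A_1(t),$$
with $A$ and $A_1$ smooth. The Fourier transform of $\chi(\cdot/2)R$ is therefore $O((1+|\omega|)^{-2s-2})$. Consequently, for a signed measure $\lambda$ on $[0,1]$,
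$$R*\lambda\ \text{ agrees on }[0,1]\text{ with a function of }\|\cdot\|_{(2)}\text{-norm}\lesssim\|\lambda\|_{(-2s)}. \tag{2.5}$$
We also use that $\|\cdot\|_{(2)}$ dominates the Lipschitz norm, and that the RKHS norm is equivalent to $\|\cdot\|_{(s)}$.

*Step 1: smooth functions.* Let $\|F\|_{(2)}<\infty$ and write $I_SF=k_0*\lambda$, with $\lambda$ supported on $S$. As $I_S$ is an orthogonal projection in the RKHS,
$$\|\lambda\|_{(-s)}\asymp\|I_SF\|_{(s)}\lesssim\|F\|_{(2)}.$$
Testing $\lambda$ against $\chi(\cdot/2)$ shows that its total mass $\bar\lambda$ satisfies $|\bar\lambda|\lesssim\|F\|_{(2)}$. Choose $y_0\in S$ and write $I_SF=v+F_1$, where
$$v=-\tfrac12|\cdot|^{2H}*(\lambda-\bar\lambda\delta_{y_0}),\qquad F_1=R*\lambda-\tfrac12\bar\lambda|\cdot-y_0|^{2H}.$$
By (2.5), $[F_1]_\alpha\lesssim\|F\|_{(2)}$ on $[0,1]$. The function $v$ has the form (2.2) and interpolates $F-F_1$ on $S$. Proposition 2.3 gives
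$$|F(x)-I_SF(x)|=|(F-F_1)(x)-v(x)|\lesssim\|F\|_{(2)}d_S^\alpha. \tag{2.6}$$

*Step 2: Hölder functions.* Let $\|f\|_\alpha\le1$. Let $v=v_0-\frac12|\cdot|^{2H}*\lambda$ interpolate $f$ on $S$, where $\lambda$ is supported on $S$ and has total mass zero. Proposition 2.3 gives $|v(t)|\lesssim(1+|t|)^\alpha$ on $\mathbb R$.

For smooth $\phi$ supported in $[-1,2]$, define $\psi$ by $\hat\psi=|\omega|^{2s}\hat\phi$. Then $\int\psi=0$ and $\|\psi\|_2\lesssim\|\phi\|_{(2s)}$. Also $|\psi(t)|\lesssim\|\phi\|_1|t|^{-1-2s}$ for $|t|\ge3$, because away from the origin the kernel of $(-\Delta)^s$ is a multiple of $|t|^{-1-2s}$. The identity
$$|t|^{2H}=2\gamma\int(1-\cos t\omega)|\omega|^{-2s}\,d\omega \tag{2.7}$$
and Fubini's theorem give $\int v\psi=2\pi\gamma\int\phi\,d\lambda$. Hence $|\int\phi\,d\lambda|\lesssim\|\phi\|_{(2s)}$. Since $\lambda$ is supported in $[0,1]$, a cutoff yields $\|\lambda\|_{(-2s)}\lesssim1$. Evaluating $v$ at $t=2$, where $|2-\cdot|^{2H}$ is smooth near $[0,1]$, then yields $|v_0|\lesssim1$.

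By (2.5), on $[0,1]$ we can write $v=k_0*\lambda+F$, where $F=v_0-R*\lambda$ has an extension with $\|F\|_{(2)}\lesssim1$. Since $I_Sf=I_Sv=k_0*\lambda+I_SF$, we have
$$f-I_Sf=(f-v)+(F-I_SF).$$
Now apply Proposition 2.3 and (2.6). ∎

## 3. Bias and variance

The conditional variance is bounded below in terms of the same distances. This is a form of local nondeterminism (Pitt, 1978). Under (F), let $\rho_S$ be the value of $\rho(x)$ for $T=S\cup\{0\}$.

**Lemma 3.1.** *Under (M), $V_S\gtrsim d_S^{2H}$. Under (F), $V_S\ge\tau\rho_S^{2H}$, where $\tau=\Gamma(2H)\sin(\pi H)/\Gamma(s)^2$.*

*Proof.* We may assume $x\notin S$. Under (M), the function $u=\chi((\cdot-x)/d_S)$ vanishes on $S$, equals one at $x$, and has $\|u\|_k^2\lesssim d_S^{-2H}$. The claim follows from $V_S\ge u(x)^2/\|u\|_k^2$.

Under (F), extend $X$ to $\mathbb R$. Its moving average representation (Mandelbrot and Van Ness, 1968) is
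$$X_t=\sqrt{2H\tau}\int\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)\,dB_u .$$
Conditioning on the increments of the Brownian motion $B$ up to time $u$ gives $\operatorname{var}(X_t\mid X_y,\ y\le u)\ge\tau(t-u)^{2H}$ for $t>u\ge0$.

By stationarity of increments we may translate the gap containing $x$ to $(0,b)$, with $b\le\infty$. The process $\tilde X_t=|t|^{2H}X_{1/t}$ has the same covariance as $X$. The values of $X$ outside $(0,b)$ are determined by $(\tilde X_y:y\le1/b)$. Hence
$$V_S\ge x^{4H}\tau(1/x-1/b)^{2H}=\tau\rho_S^{2H}.\qquad ∎$$

**Proposition 3.2.** *For admissible $\alpha$, $|\mu(f)|\lesssim\|f\|_\alpha h^\alpha$. Under (F), with $f(0)=0$, the constant may be taken to be $K_0\tau^{-\alpha/(2H)}$.*

*Proof.* Under (F), combine Lemma 2.1, Proposition 2.3 and Lemma 3.1. Since $\alpha<2H$, Jensen's inequality gives
$$|\mu(f)|\le K_0[f]_\alpha E\rho_S^\alpha\le K_0[f]_\alpha\Big(\frac{EV_S}{\tau}\Big)^{\alpha/(2H)}=K_0\tau^{-\alpha/(2H)}[f]_\alpha h^\alpha .$$
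Under (M), use Proposition 2.4 and $d_S$ instead. ∎

The lower bounds use $g$ as the true function. The admissible range is symmetric about $H$, so the reflected exponent $\alpha^*=2H-\alpha$ is also admissible. Proposition 3.2 at $\alpha^*$ controls the smoothness of $g$.

**Lemma 3.3.** *For admissible $\alpha$, $\|g\|_\alpha\lesssim h^{2H-\alpha}$.*

*Proof.* Let $m=\min(2H,1)$. The mixed second difference of $|\cdot|^{2H}$ with steps $\delta\le\varepsilon$ is $\lesssim\delta^m\varepsilon^{2H-m}$. For $H\le\frac12$ this holds because the function is $2H$-Hölder, and for $H>\frac12$ because its derivative is $(2H-1)$-Hölder. As $\alpha,\alpha^*\le m$, the bound is at most $\min(\delta^\alpha\varepsilon^{\alpha^*},\delta^{\alpha^*}\varepsilon^\alpha)$. Under (M), the mixed difference of $R\in C^2[-1,1]$ is $\lesssim\delta\varepsilon$, and $k_0$ is $m$-Hölder. So in both cases
$$\|k(\cdot,t)-k(\cdot,u)\|_{\alpha^*}\lesssim|t-u|^\alpha,\qquad t,u\in[0,1].$$
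Since $g(t)=-\mu(k(\cdot,t))$, Proposition 3.2 gives $[g]_\alpha\lesssim h^{\alpha^*}$. Under (F), the functions $k(\cdot,t)$ and $g$ vanish at the origin, as required. Under (M), we also have $\|k(\cdot,t)\|_{\alpha^*}\lesssim1$, so $\|g\|_\infty\lesssim h^{\alpha^*}$. ∎

**Proof of Theorem 1.1.** Choose $K$ at least as large as the constants in Proposition 3.2 and Lemma 3.3. The upper bound in (1.2) is Proposition 3.2. For the lower bound take $f=Lh^{\alpha-2H}g/K$, which lies in $C^\alpha(L)$. Since $\mu(g)=-\theta h^{2H}$, it has $|\mu(f)|/\sigma=\theta\Lambda/K$.

Under $P_f$ the error $\hat f(x)-f(x)$ is normal with mean $\mu(f)$ and variance $(1-\theta)\sigma^2$. Thus
$$c_\eta^f=P\big(|\mu(f)/\sigma+\sqrt{1-\theta}\,Z|<\zeta_\eta\big). \tag{3.1}$$
This decreases in $|\mu(f)|$. If $|\mu(f)|/\sigma\le\zeta_\eta$, it is not increased by replacing $\sqrt{1-\theta}$ with $1$. The function $b\mapsto P(|Z+b|<\zeta_\eta)$ is even, and its second derivative is at most $\frac12$ in absolute value. These facts give the first assertion. The second follows from (3.1) for the function $f$ chosen above.

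For the third assertion we use the argument of Pratt (1961). Put $\varepsilon=\min(1,\Lambda/K)$ and $f_1=\varepsilon cg/\sigma$. Then
$$f_1(x)=\varepsilon\sigma,\qquad\sum_if_1(x_i)^2=\varepsilon^2(1-\theta)\le1,\qquad\|f_1\|_\alpha\le\varepsilon KL/\Lambda\le L.$$
The total variation distance between $P_0$ and $P_{uf_1}$ is at most $|u|/2$. An interval $C$ with coverage $\eta$ on $C^\alpha(L)$ therefore satisfies $P_0(u\varepsilon\sigma\in C)\ge\eta-|u|/2$ for $|u|\le1$. Integrating over $|u|\le\eta$ gives $E_0|C|\ge\eta^2\varepsilon\sigma$. ∎

**Remark 3.4.** Under (F), a single design point shows that the upper bound is sharp in three respects. Here $a_1=k(x,x_1)/(x_1^{2H}+c^{-1})$ and $h\le x$.

- Let $0<\alpha<2H-1$. Take $x=1$, $x_1=\varepsilon$, $c=\varepsilon^{-2H}$ and $f(t)=t^\alpha$. As $\varepsilon\to0$ we have $a_1\sim\frac12H\varepsilon^{1-2H}$, so $\mu(f)\to\infty$ while $h\le1$.
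- Let $2H<\alpha\le1$. Take $x=\varepsilon$, $x_1=1$, $c=1$ and $f(t)=t$. Then $\mu(f)\sim\varepsilon^{2H}/4$, which is of larger order than $h^\alpha\le\varepsilon^\alpha$.
- For $H=\frac12$ the constant in Proposition 3.2 is $2^\alpha$. Take $x=\frac12$, $x_1=1$, $f=f_*$ and $c\to\infty$. Then $h\to\frac14$ and $\mu(f)=2^{-\alpha}$, so this constant cannot be lowered.

## 4. Limiting coverage

Assume (1.3), and write $r=r_n$. From here on, implicit constants may also depend on $D$ and $w_\pm$. The measures
$$\nu_n=\frac1{nr^D}\sum_i\delta_{(x_i-x)/r}$$
converge vaguely to the measure $\nu$ with density $w_\pm|t|^{D-1}$ on the two half-lines.

Let $\mathcal H$ be the space of real functions $u(t)=u(0)+\int(e^{it\omega}-1)\phi(\omega)\,d\omega$ with finite seminorm $\|u\|^2=\gamma^{-1}\int|\omega|^{2s}|\phi|^2$. By (2.7), its elements that vanish at the origin form the RKHS of fractional Brownian motion on $\mathbb R$. The seminorm is translation invariant, and
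$$|u(t)-u(t')|\le\|u\|\,|t-t'|^H,\qquad\|u(b\,\cdot)\|=b^H\|u\|\quad(b>0). \tag{4.1}$$
The functions for which $\mathcal E(u)=\|u\|^2+\int u^2\,d\nu$ is finite form a Hilbert space. By (4.1), point evaluations are continuous on it. So $\mathcal E$ has a unique minimizer $u_\infty$ subject to $u(0)=1$, with minimum $e>0$.

**Lemma 4.1.** *We have $(h/r)^{2H}\to1/e$ and $1-\theta\to2H/(2H+D)$. The functions $G_n(t)=r^{-2H}g(x+rt)$ converge locally uniformly to $G=u_\infty/e$.*

*Proof.* Under (F), let $\|u\|_n=\|u\|$ on the functions in $\mathcal H$ that vanish at $-x/r$. Under (M), let
$$\|u\|_n^2=\frac1{4\pi^2\gamma}\int(\kappa^2r^2+\omega^2)^s|\hat u|^2 .$$
In both cases $\|u\|\le\|u\|_n$, and $\|u\|_n\to\|u\|$ if $u$ has compact support and $\|u\|_{(s)}<\infty$. Since $c_nnr^{2H+D}=1$, rescaling (2.1) gives
$$\langle G_n,u\rangle_n+\int G_nu\,d\nu_n=u(0).$$
Therefore $u_n=G_n/G_n(0)$ minimizes $\mathcal E_n(u)=\|u\|_n^2+\int u^2\,d\nu_n$ subject to $u(0)=1$, and
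$$\mathcal E_n(u_n)=\Big(\frac rh\Big)^{2H},\qquad1-\theta=\frac{\int u_n^2\,d\nu_n}{\mathcal E_n(u_n)}. \tag{4.2}$$

We first approximate $u_\infty$ by functions of compact support. If $u\in\mathcal H$ and $u(0)=0$, then $\|\chi u\|_{(s)}\lesssim\|u\|$. Indeed, the frequencies $|\omega|\le1$ contribute a smooth function, which together with its derivatives is $\lesssim\|u\|$ on $[-1,1]$, because $s<\frac32$. The other frequencies contribute a constant plus a function of finite $\|\cdot\|_{(s)}$-norm, both of size $\lesssim\|u\|$, because $s>\frac12$. Scaling with (4.1) now gives
$$\|\chi(\cdot/N)u_\infty\|\lesssim\|u_\infty\|+N^{-H}.$$
The functions $\chi(\cdot/N)u_\infty$ are thus bounded in $\mathcal E$ and converge pointwise, hence weakly, to $u_\infty$ as $N\to\infty$. Suitable convex combinations converge strongly. These have compact support and equal one at the origin, so using them as competitors shows that $\limsup\mathcal E_n(u_n)\le e$.

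By (4.1), every subsequence of $(u_n)$ has a further subsequence that converges weakly in $\mathcal H$ and locally uniformly to some $u$ with $u(0)=1$. Along it,
$$\|u\|^2\le\liminf\|u_n\|_n^2,\qquad\int u^2\,d\nu\le\liminf\int u_n^2\,d\nu_n .$$
Hence $\mathcal E(u)\le e$, so $u=u_\infty$. It follows that the two terms of $\mathcal E_n(u_n)$ converge separately, along the whole sequence, to $e_1=\|u_\infty\|^2$ and $e_2=\int u_\infty^2\,d\nu$.

Finally, $\mathcal E(u_\infty(b\,\cdot))=b^{2H}e_1+b^{-D}e_2$ is minimal at $b=1$. So $2He_1=De_2$, that is, $e_2/e=2H/(2H+D)$. The lemma follows from (4.2). ∎

**Lemma 4.2.** *If $D=1$, $w_+=w_-=w$ and $\alpha$ is admissible, then $\mu(f_*)/r^\alpha$ has a finite positive limit.*

*Proof.* Choose an admissible $\alpha_1>\alpha$. For $N\ge1$ put
$$f_1(t)=|t-x|^\alpha\chi\Big(\frac{t-x}{Nr}\Big),\qquad f_2=f_*-f_1 .$$
For large $n$ we have $f_2(0)=0$ and, by scaling, $\|f_2\|_{\alpha_1}\lesssim(Nr)^{\alpha-\alpha_1}$. Proposition 3.2 and Lemma 4.1 give $\limsup_n|\mu(f_2)|/r^\alpha\lesssim N^{\alpha-\alpha_1}$. Since $a_i=cg(x_i)$,
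$$\frac{\mu(f_1)}{r^\alpha}=\int|t|^\alpha\chi(t/N)G_n\,d\nu_n\to w\int|t|^\alpha\chi(t/N)G(t)\,dt .$$

In the present case $\mathcal E$ is a Fourier multiplier form, and
$$\hat G(\omega)=\Big(w+\frac{|\omega|^{2s}}{2\pi\gamma}\Big)^{-1}.$$
As $2s>1$, the second derivative of $\hat G$ is integrable, so $G(t)=O(t^{-2})$. Letting $N\to\infty$ shows that $\mu(f_*)/r^\alpha\to w\int|t|^\alpha G(t)\,dt$. By (2.7) with $\alpha$ in place of $2H$, and because $w\hat G(0)=1$, this limit is a positive multiple of
$$\int\big(1-w\hat G(\omega)\big)|\omega|^{-1-\alpha}\,d\omega>0.\qquad ∎$$

**Proof of Theorem 1.2.** By Lemma 4.1, $\sigma^2=c_nh^{2H}\sim c_nr^{2H}/e$ and $\theta\to D/(2H+D)\in(0,1)$. Also $\Lambda/L$ is asymptotic to a positive constant times
$$c_n^{-1/2}r^{\alpha-H}\sim n^{(1+\beta)(\xi-\alpha)/(2H+D)}.$$
The three cases now follow from (1.2) and (3.1).

If $D=1$ and $w_+=w_-$, Lemma 4.2 shows that $\mu(f_*)/\sigma$ tends to infinity when $\alpha<\xi$, and to a number $b>0$ when $\alpha=\xi$. In the first case $c_\eta^{f_*}\to0$. In the second, the coverage at $Af_*$ tends to $P(|U+Ab|<\zeta_\eta)$, which runs through $(0,p_\eta]$ as $A$ runs through $[0,\infty)$.

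It remains to allow $f(0)\ne0$ for Brownian motion. Here $I_S1$ is the piecewise linear function that equals $0$ at the origin and $1$ on $S$, and is constant beyond the last of these points. So $0\le1-I_S1(x)\le\rho_S/x$. Lemmas 2.1 and 3.1, with $\tau=1$, give $|\mu(1)|\le h/x=o(h^\alpha)$. Since $\mu(f)=\mu(f-f(0))+f(0)\mu(1)$, we still have $\mu(f)/\sigma\to0$ when $\alpha>\xi$. ∎
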